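# Memorizing Solutions Can Generalize: The Least-Norm Lookup Table Performs Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard counterexample to the claim that flat minima generalize is the *memorizing solution* of Wen, Li and Ma, a ReLU network that assigns a private neuron to each training point. We ask whether such a network has to generalize poorly, and show that it does not. Take $n$ inputs uniform on the sphere in $\mathbb R^d$, with $d\ll n\le e^{o(\sqrt d)}$, and any centered square-integrable labels. The memorizing solution of least Euclidean norm converges to the best linear predictor, with mean squared distance $(1+o(1))\,\mathbb E[y^2]/\log(n/d)$. This holds at every depth, although no neuron depends on more than one label. The same predictor arises when weight decay breaks ties among the flattest two-layer interpolators, for any Schatten norm of the Hessian with exponent $1<p<\infty$. The reason is a counting identity: a training input activates one neuron, while a fresh input activates about $d$. If the biases are left out of the norm, the predictor tends to zero instead.

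## 1 Introduction

Flatness of the training loss is a popular explanation for the generalization of overparameterized networks. Wen, Li and Ma (2023) showed that it cannot be the whole explanation. When the inputs are in convex position, a ReLU network with biases can cut off each training point with its own neuron, and this *memorizing solution* has the smallest Hessian trace of any interpolator. Their construction predicts zero on almost all unseen inputs.

Later work has treated such activation patterns as the mark of failure. Liang et al. (2025a) trace a curse of dimensionality for stable minima to neurons that fire on few points. Liang et al. (2025b) construct very flat one-hot interpolators on the sphere, the geometry in which their generalization guarantees disappear. However, the activation pattern on the training set does not determine the function. This suggests a question.

**Question 1.** *Must a memorizing solution generalize poorly?*

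An answer that builds the target into the weights would say little. We want a rule that sees only the data, and the obvious rule is weight decay. Harwani (2026) shows, for the xor problem, that weight decay favors interpolators with shared neurons over a memorizing one. We ask what it does when neurons cannot be shared.

**Question 2.** *Which function does the memorizing solution of least norm compute?*

One might expect a function close to zero, or a crude nearest-neighbor rule. The network has the form $\sum_i y_i\varphi_i$, where the bumps $\varphi_i$ do not depend on the labels, and nothing normalizes the sum. We prove that it converges to the best linear predictor, in both direction and scale. Thus the answer to Question 1 is no.

| Memorizing solution | Limit of the predictor | Learns linear targets |
|---|---|---|
| Vanishing caps (Wen, Li and Ma, 2023) | $0$ | ✗ |
| Least norm | best linear predictor (Theorem 3.1) | ✓ |
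| Least norm, biases not counted | $0$ (Theorem 4.1) | ✗ |

**Table 1: Summary, for centered labels and squared error.** Under the scaling (2) below, the three two-layer networks have the same activations on the training set and the same Hessian.

The results form two scenarios.

- **Scenario A.** All parameters count toward the norm. The memorizing solution learns the linear part of the target and nothing else. It overfits benignly on noisy linear models and noisy halfspaces.
- **Scenario B.** The biases do not count. The memorizing solution is asymptotically no better than the zero predictor.

To our knowledge, Theorem 3.1 is the first consistency result for a memorizing solution. Its setting differs from those of the closest positive results. The guarantee of Vardhan et al. (2026) for flattest interpolators requires vanishing label noise. The benign overfitting theorems of Frei et al. (2022) and Kornowski et al. (2023) require $d\gg n$. The interpolating smoothers of Devroye et al. (1998) and Belkin et al. (2018) are local averages whose weights are normalized by design. Each of our neurons is a hard-margin version of the exemplar SVM of Malisiewicz et al. (2011), who calibrate their ensemble in a separate step. In our setting the plain sum is already calibrated.

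## 2 Setup

**Architectures.** We consider
$$f_\theta(x)=W_D\,\mathrm{relu}(\cdots W_2\,\mathrm{relu}(W_1x+b_1))$$
with depth $D\ge2$ and hidden widths at least $n$. We write $x'=(x,1)$. A first-layer neuron is then a vector $v=(w,b)$ with preactivation $v\cdot x'$.

**Definition 2.1** (Wen, Li and Ma, 2023). A network is a *memorizing solution* if it interpolates the training set and, in every hidden layer, each training input activates exactly one neuron, with different inputs activating different neurons.

**Data Distribution.** The pairs $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)$. The input has the uniform law $\sigma$ on the sphere $S$ of radius $\sqrt d$ in $\mathbb R^d$. The conditional law of $y$ is arbitrary, subject to $\mathbb E y^2<\infty$. Unless stated otherwise, $\mathbb E y=0$. The best linear predictor is $\ell(z)=\beta\cdot z$, where $\beta=\mathbb E[yx]$.

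**Condition 1.** $d\to\infty$, $\;n/d\to\infty$, and $\log n=o(\sqrt d)$.

**Sharpness.** At an interpolator, the Hessian of the mean squared error is
$$H=\frac2n\sum_i\nabla_\theta f_\theta(x_i)\nabla_\theta f_\theta(x_i)^\top .$$
As in the formulas of Wen, Li and Ma, we take $\mathrm{relu}'(0)=0$. An interpolator is *$p$-flattest* if it minimizes the Schatten $p$-norm of $H$ among interpolators. The case $p=1$ is the trace. The case $p=2$ appears in the stability analysis of SGD (Wu et al., 2022), and $p=\infty$ in the implicit bias of full-batch sharpness-aware minimization (Wen, Ma and Li, 2022).

**Notations.** For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For functions, $\|\cdot\|_r$ is the norm of $L^r(\sigma)$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\sigma)$. We set
$$q=d/n,\qquad L=\log(n/d),\qquad R=\sqrt{d+1}.$$
The *cap* of a neuron $v$ is $\{z\in S:v\cdot z'>0\}$. An event is *overwhelming* if it fails with probability $n^{-\omega(1)}$. The letters $c,C$ denote absolute constants, and $\tilde O$ hides powers of $\log n$.

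## 3 Scenario A: The Least-Norm Memorizing Solution Generalizes

### 3.1 Flatness and weight decay select one memorizing predictor

For $x\in S$ and a finite set $Z\subset S\setminus\{x\}$, let
$$v(x,Z)=\arg\min\{|v|^2:\ v\cdot x'=1,\ \ v\cdot z'\le0\text{ for all }z\in Z\}.\tag{1}$$
The program is feasible because the points lie on a sphere, and its solution is unique. Define
$$v_i=v(x_i,\{x_k\}_{k\ne i}),\qquad \varphi_i(z)=\mathrm{relu}(v_i\cdot z'),\qquad \hat f=\sum_{i=1}^n y_i\varphi_i .$$

**Proposition 3.1.** *Suppose the inputs are distinct points of $S$ and the labels are nonzero.*

1. *At every depth, each memorizing solution of least Euclidean norm computes $\hat f$.*
2. *Let $D=2$. Let $1<p<\infty$, or let $p=\infty$ with labels in $\{\pm1\}$. Every $p$-flattest interpolator is also $1$-flattest, and each of its neurons fires on at most one training input. Every $p$-flattest interpolator of least Euclidean norm computes $\hat f$.*

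One flattest realization of $\hat f$ gives neuron $i$ the incoming and outgoing weights
$$\sqrt{R|y_i|}\;v_i\qquad\text{and}\qquad \mathrm{sign}(y_i)\sqrt{|y_i|/R}.\tag{2}$$
Its Hessian does not change if $v_i$ is replaced by any other feasible vector of (1).

Some training inputs lie on the kinks of this network, but nothing depends on that. Replace $v_i\cdot z'$ by $(1+\eta)v_i\cdot z'-\eta$. For $\eta>0$ the loss is smooth near the new network and has the same Hessian. As $\eta\downarrow0$, the predictor tends uniformly to $\hat f$.

### 3.2 The selected predictor converges to the best linear predictor

**Theorem 3.1.** *Under Condition 1 there is an overwhelming event $G$, depending only on the inputs, such that*
$$\mathbb E\big[\|\hat f-\ell\|^2\,\mathbf 1_G\big]=(1+o(1))\,\frac{\mathbb E y^2}{\log(n/d)},$$
*uniformly over centered label distributions. For uncentered labels with sample mean $\bar y$, the same holds with $\hat f$, $\ell$ and $\mathbb Ey^2$ replaced by $\bar y+\sum_i(y_i-\bar y)\varphi_i$, $\;\mathbb Ey+\ell$ and $\mathrm{Var}(y)$.*

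Consistency needs only $n/d\to\infty$, as it does for ordinary least squares. The rate is much slower. It resembles the rate $1/\log(d/n)$ that Wang et al. (2022) found for minimum-$\ell_1$-norm linear interpolation in the opposite regime $d\gg n$.

**Corollary 3.1.** *Under Condition 1, the following limits hold in probability.*

1. *If $\mathbb E[y\mid x]$ is linear and $\mathbb Ey^2=O(1)$, the excess squared error of $\hat f$ tends to $0$.*
2. *If $y$ is $\mathrm{sign}(x[1])$, flipped independently with a fixed probability $\eta<1/2$, the test error of $\mathrm{sign}\,\hat f$ tends to the Bayes error $\eta$.*
3. *If $y=\mathrm{sign}(x[1]x[2])$, the test squared error of $\hat f$ tends to $1$.*

The last item shows why an xor testbed does not reveal the phenomenon: xor has no linear part.

The central step in the proof is to count the neurons that a test point activates.

**Lemma 3.1.** *Let $\pi_N$ be the expected measure of the cap of $v(x,Z)$, where $x$ and the $N$ points of $Z$ are independent and uniform. Under Condition 1, for $N\in\{n-2,n-1\}$,*
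$$d-O(d/L)\le (N+1)\,\pi_N\le d .$$
*In particular, a fresh input activates $(1-o(1))d$ neurons of $\hat f$ on average.*

**Proof sketch.** Program (1) is a projection onto a cone. A leave-one-out argument equates $(N+1)\pi_N$ with the expected number of tight constraints. The divergence theorem shows that this number is at least $d-1-\mathbb E[|v|^{-2}+|v|^{-1}]$. To avoid the other points, a neuron needs a bias about $\sqrt{2L}$ times as large as its weight vector. Hence $|v|^{-2}\approx d/(2L)$, which gives the lemma.

For the theorem, the linear part of a neuron is roughly its cap measure times its weight vector. These are about $d/n$ and $x_i/d$. The factors of $d$ cancel, so the linear part of $\hat f$ is about $\frac1n\sum_iy_ix_i\approx\beta$. The individual bumps contribute variance $\mathbb Ey^2\sum_i\mathbb E\|\varphi_i\|^2\approx\mathbb Ey^2/L$. The remaining difficulty is that all neurons depend on the same inputs. We control their correlations by combining a stability bound for (1) with an average over rotations of the target. The full proof is in Appendix A.2.

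## 4 Scenario B: Without Decay on the Biases, It Predicts Zero

Biases are often exempted from weight decay. Let $\varphi_i^0$ be defined by minimizing $|w|^2$ in place of $|v|^2$ in (1), and let $\hat f^0=\sum_iy_i\varphi^0_i$. With biases left out of the norm, Proposition 3.1 holds for $\hat f^0$ by the same proof.

**Theorem 4.1.** *Let $d\to\infty$ and $d\le n\le\exp(d^{1/10})$. There is an event $G^0$ of probability at least $1-1/n$, depending only on the inputs, such that for all centered labels*
$$\mathbb E\big[\|\hat f^0\|^2\,\mathbf 1_{G^0}\big]\le\tilde O(d^{-1/2})\,\mathbb Ey^2 .$$

These caps also touch other training points, so widening each cap until it meets the data is not enough. A fresh input now activates only $\tilde O(\sqrt d)$ neurons on average. The penalty on the bias is what raises this number to $d$.

## 5 Discussion and Conclusion

A network can be an exact lookup table on its training set and a consistent linear regressor elsewhere. Another network, with the same training activations and the same Hessian, predicts zero. Neither the training activations nor the Hessian can tell the two apart.

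**Limitations and future work.** We analyze a selection rule, and we do not prove that a training algorithm reaches it. The proof uses rotation invariance, so the hypercube and anisotropic inputs remain open. For $p=1$, flattest interpolators may share neurons, and we do not determine the one of least norm. It would also be interesting to study $\log n\gg\sqrt d$, where our bound on the response to quadratic targets no longer falls below the variance.

## Appendix A: Omitted Proofs

Standard facts about the sphere are collected in Appendix A.4. For a neuron $v=(w,b)$ with $w\neq0$, put
$$s=|w|,\qquad u=w/s,\qquad T=-b/s,$$
so that it computes $s(u\cdot z-T)_+$. With $t=u\cdot z$ and $z\sim\sigma$, let $M_0(T)=\Pr(t>T)$ and $M_k(T)=\mathbb E(t-T)_+^k$ for $k\ge1$.

In the probabilistic proofs we normalize $\mathbb Ey^2=1$. We expand $F(x)=\mathbb E[y\mid x]$ in spherical harmonics as $\sum_{k\ge1}F_k$. Then $F_1=\ell$ and $\|F\|\le1$.

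### A.1 Proof of Proposition 3.1

**Part 1.** Input $x_i$ passes through a private path. The path consists of a first-layer vector $h\tilde v_i$, with $h>0$ and $\tilde v_i$ feasible for (1), followed by $D-1$ scalar weights with product $y_i/h$. By the AM–GM inequality, the squared norm of the path is at least
$$D(|y_i||\tilde v_i|)^{2/D}\ge D(|y_i||v_i|)^{2/D}.$$
The paths are disjoint. The sum of these bounds is attained exactly when $\tilde v_i=v_i$, the paths are balanced, and all other parameters vanish. Such a network is a memorizing solution and computes $\hat f$.

**Part 2.** Let $a_j$ be the output weights and $h_{ij}$ the activations. The Gram matrix $K$ of the gradients has the same nonzero eigenvalues as $nH/2$, and
$$K_{ik}=\sum_{j:\ h_{ij},h_{kj}>0}\big(a_j^2\,x_i'\cdot x_k'+h_{ij}h_{kj}\big).$$
As Wen, Li and Ma observed, $K_{ii}\ge2R\sum_j|a_j|h_{ij}\ge2R|y_i|$. Equality holds if and only if each neuron active at $x_i$ has $h_{ij}=R|a_j|$ and $\mathrm{sign}\,a_j=\mathrm{sign}\,y_i$.

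For $1<p<\infty$, Jensen's inequality gives $\mathrm{Tr}K^p\ge\sum_iK_{ii}^p$, with equality only for diagonal $K$. For $p=\infty$ and labels $\pm1$, we have $\lambda_{\max}(K)\ge2R$, with equality only for $K=2RI$. The network (2) has $K=\mathrm{diag}(2R|y_i|)$. So this identity characterizes the $p$-flattest interpolators, and it also minimizes the trace.

When the diagonal entries are minimal, a neuron active at both $x_i$ and $x_k$ adds $a_j^2(x_i'\cdot x_k'+R^2)>0$ to $K_{ik}$. Hence a $p$-flattest interpolator has no such neuron.

A neuron $j$ active at $x_i$ therefore has incoming vector $h_{ij}\tilde v$ with $\tilde v$ feasible for (1). Put $c_j=|a_j|h_{ij}$. These numbers sum to $|y_i|$ over the neurons active at $x_i$, and neuron $j$ has squared norm $c_j(1/R+R|\tilde v|^2)$. The total norm is least exactly when each such $\tilde v$ equals $v_i$ and the neurons that never fire vanish. The network then computes $\hat f$. ∎

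### A.2 Formal results for Scenario A

Condition 1 is in force. It implies $e^{-cd/L}=n^{-\omega(1)}$ and $L^2=o(d)$. Constants and powers of $L$ are $q^{-o(1)}$. Throughout, $x$ and the points of $Z=\{z_1,\dots,z_N\}$ are independent and uniform, with $n-3\le N\le n$.

#### A.2.1 The geometry of one neuron

Let $\Pi$ be the projection onto the cone $\mathcal K=\{v:v\cdot z_j'\le0\ \forall j\}$. The point $\Pi x'$ is characterized by
$$\Pi x'\in\mathcal K,\qquad \Pi x'=x'-\sum_j\alpha_jz_j',\qquad\alpha\ge0,\qquad \alpha_j\,z_j'\cdot\Pi x'=0\ \ \forall j.\tag{3}$$
Put $\kappa=|\Pi x'|\le R$. Every $v\in\mathcal K$ satisfies $v\cdot x'\le v\cdot\Pi x'\le\kappa|v|$, and $\Pi x'\cdot x'=\kappa^2$. Since (1) is feasible, $\kappa>0$, and
$$v(x,Z)=\Pi x'/\kappa^2,\qquad |v(x,Z)|=1/\kappa .$$

**Lemma A.1.** *Let $J$ be the set of tight inequality constraints in (1). Almost surely the following hold.*

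1. *The vectors $z_j'$, $j\in J$, are linearly independent, $|J|\le d$, and $\alpha$ is unique with support $J$.*
2. *Near $x'$, the map $\Pi$ equals the orthogonal projection $P_J$ onto $\{z_j':j\in J\}^\perp$.*
3. *We have $j\in J$ if and only if $z_j$ lies in the cap of $v(x,Z\setminus\{z_j\})$.*

*Proof.* By Carathéodory's theorem, choose $\alpha$ in (3) whose support $I$ indexes linearly independent vectors. Then $\Pi x'=P_Ix'\ne0$, so $|I|\le d$. For each fixed $I$ and $k\notin I$, the point $z_k$ is independent of $P_Ix'$. Thus, almost surely, $z_k'\cdot P_Ix'\ne0$ for all such pairs with $P_Ix'\neq0$. This gives $I=J$ and item 1.

The inequalities $\alpha_j>0$ for $j\in J$ and $z_k'\cdot P_Jx'<0$ for $k\notin J$ survive small perturbations of $x'$. By (3), this gives item 2.

If $j\notin J$, then (3) remains valid after deleting $z_j$. The solution is unchanged and its cap misses $z_j$. Conversely, suppose the cap of $v(x,Z\setminus\{z_j\})$ misses $z_j$. This vector is then feasible for $Z$, so it equals $v(x,Z)$. Hence (3) has a solution with $\alpha_j=0$, and $j\notin J$ by uniqueness. ∎

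Call a neuron *regular at $x$* if
$$|s\sqrt d-1|\le\epsilon,\qquad u\cdot x\ge(1-\epsilon)\sqrt d,\qquad |T/\sqrt{2L}-1|\le\epsilon .$$

**Lemma A.2.** *There is a sequence $\epsilon\to0$ with $\epsilon\ge d^{-1/4}$ for which $v(x,Z)$ is regular at $x$ with overwhelming probability.*

*Proof.* Work on the event of Lemma A.8. The constraints force $w\ne0$. The cap misses $Z$, so $M_0(T)\le CqL$. By Lemma A.7, $T\ge(1-o(1))\sqrt{2L}$.

Next we bound $\kappa$ from below. Let $\tau^2=2L+2\log L$ and $g_j=x\cdot z_j/\sqrt d$. For $a\ge0$ we have $\Pr(g_j>\tau+a)\le e^{-\tau^2/2}e^{-a^2/2}$. Integrating gives
$$\mathbb E\exp\big((g_j-\tau)_+^2/4\big)\le1+e^{-\tau^2/2}=1+q/L .$$
So $\sum_j(g_j-\tau)_+^2\le8d/L$ with probability at least $1-e^{-d/L}$.

By (3), $|x-\sum_j\alpha_jz_j|\le\kappa$ and $|\alpha|_1\le1+\kappa$. Lemma A.8 then gives $\sqrt d\,|\alpha|\le C(\sqrt d+\sqrt L(1+\kappa))$. Taking the component along $x$, we get
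$$\sqrt d\le\kappa+\sum_j\alpha_jg_j\le\kappa+\tau|\alpha|_1+\sqrt{8d/L}\,|\alpha|\le(\tau+C)(1+\kappa)+C\sqrt{d/L}.$$
Therefore
$$s^2(1+T^2)=\kappa^{-2}\le(1+o(1))\,2L/d .$$
With the lower bound on $T$, this gives $s\le(1+o(1))/\sqrt d$. Finally, $s(u\cdot x-T)=1$ implies $\sqrt d\ge u\cdot x\ge1/s$. This yields the bound on $u\cdot x$ and $s\ge1/\sqrt d$, and then the upper bound on $T$. ∎

Fix this $\epsilon$. Let $\Phi(x,Z)$ be the function $z\mapsto\mathrm{relu}(v(x,Z)\cdot z')$ if the neuron is regular at $x$, and zero otherwise. Then $0\le\Phi\le2$, and $\Phi(x,Z)(z)$ is invariant under simultaneous rotation of $x$, $Z$ and $z$. Since $\Phi$ is bounded, discarding the complement of an overwhelming event changes the estimates below by $n^{-\omega(1)}$.

Call $x,\bar x$ *separated* if $|x\cdot\bar x|\le\epsilon d$. For independent points this is overwhelming. A regular neuron has $|v|\le C\sqrt{L/d}$ and a cap of measure at most $q^{1-o(1)}$. Neurons regular at separated points have $u\cdot\bar u=o(1)$, so by Lemma A.7 their caps intersect in measure at most $q^{2-o(1)}$.

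Let $A$ and $\bar A$ each be a union of at most two caps of neurons regular at $x$ and $\bar x$ respectively, with $x,\bar x$ separated. For fixed $r\ge1$ and all $a,\bar a\in\mathbb R^{d+1}$,
$$\mathbb E_z\big[|a\cdot z'|^r\mathbf 1_A\big]\le|a|^rq^{1-o(1)},\qquad
\mathbb E_z\big[|a\cdot z'|^r|\bar a\cdot z'|^r\mathbf 1_{A\cap\bar A}\big]\le|a|^r|\bar a|^rq^{2-o(1)}.\tag{4}$$
Indeed, every fixed moment of $a\cdot z'/|a|$ is bounded, so Hölder's inequality applies with an exponent arbitrarily close to $1$ on the indicator.

#### A.2.2 Proof of Lemma 3.1

We combine the leave-one-out count of support constraints (see Campi and Garatti, 2008) with the divergence formula for cone projections (Meyer and Woodroofe, 2000; Amelunxen et al., 2014).

Let $Z$ have $N+1$ points. By Lemma A.1,
$$(N+1)\pi_N=\mathbb E|J|\le d .$$
For the lower bound, fix $Z$ and let $V(x)$ consist of the first $d$ coordinates of $\Pi x'$. This field is Lipschitz. The divergence theorem on $S$ reads
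$$\mathbb E_x\sum_{k=1}^{d-1}e_k\cdot\partial_{e_k}V(x)=\frac{d-1}{d}\,\mathbb E_x[V(x)\cdot x],$$
where the $e_k$ form an orthonormal basis of $x^\perp$. By Lemma A.1, the sum equals $\sum_k|P_J(e_k,0)|^2\ge d-1-|J|$. On the right,
$$V(x)\cdot x=\kappa^2-(\Pi x')[d+1]\le\kappa^2+\kappa .$$
For a regular neuron, $\kappa\le1/(sT)\le C\sqrt{d/L}$, and $\kappa\le R$ always. Hence $\mathbb E|J|\ge d-O(d/L)$. ∎

#### A.2.3 The mean predictor

Let $m_N=n\,\mathbb E[F(x)\Phi(x,Z)]\in L^2(\sigma)$, where $|Z|=N$.

**Lemma A.3.** *For $N\in\{n-2,n-1\}$,*
$$\|m_N-\ell\|^2=O(L^{-2}+L/d),\qquad n\,\mathbb E\|\Phi(x,Z)\|^2=\frac{1+o(1)}L .$$
*Moreover, $|\langle m_{n-1}-m_{n-2},\ell\rangle|\le q^{1-o(1)}$.*

*Proof.* Write $\mathbb E'$ for expectation restricted to the event that the neuron is regular. Lemmas 3.1 and A.2 give
$$n\,\mathbb E'M_0(T)=d\,(1+O(1/L)).\tag{5}$$
By Lemma A.7, a regular neuron has $\|\Phi\|^2=s^2M_2(T)=(1+o(1))M_0(T)/(dL)$. Together with (5), this proves the second claim.

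The kernel $n\,\mathbb E_Z\Phi(x,Z)(z)$ is bounded and depends only on $\rho=x\cdot z/d$. By Lemma A.9,
$$m_N=\sum_{k\ge1}\lambda_kF_k,\qquad\lambda_k=n\,\mathbb E[\Phi(x,Z)(z)\,Q_k(\rho)].$$

For $k=1$, a regular neuron satisfies
$$\mathbb E_z[\Phi(z)z]=w\,(TM_1+M_2)=w\,M_0(T)(1+O(1/L)),\qquad w\cdot x=1+sT=1+O(\sqrt{L/d}).$$
Hence, by (5),
$$\lambda_1=\frac nd\,\mathbb E'\big[(w\cdot x)(TM_1+M_2)\big]=1+O\big(1/L+\sqrt{L/d}\big).\tag{6}$$

For $k\ge2$, condition on $x$, $Z$ and $t=u\cdot z$. The part of $z$ orthogonal to $u$ has a uniform direction, so the conditional mean of $\rho^2$ is at most $(t^2+2)/d$. Since $|Q_k(\rho)|\le\rho^2+2/d$,
$$|\lambda_k|\le\frac nd\,\mathbb E'\big[s\,(t-T)_+(t^2+4)\big]\le\frac{Cn}{d^{3/2}}\,\mathbb E'[T^2M_1+M_3]=O(\sqrt{L/d}).$$
This proves the first claim.

For the last claim, couple the two sets $Z$ by adding one point. The neuron changes only if the new point falls in its cap, which has probability $\pi_{n-2}\le2q$. The integrand in (6) is at most $q^{1-o(1)}$. So the two values of $\lambda_1$ differ by at most $q^{1-o(1)}$. ∎

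#### A.2.4 Different neurons are almost uncorrelated

We first bound the effect of deleting a point. Let $v=v(x,Z)$ and $v^-=v(x,Z^-)$, where $Z^-=Z\setminus\{z_N\}$. Put $\nu=\alpha/\kappa^2$ and $\xi=(v^-\cdot z_N')_+$.

**Lemma A.4.** *We have $|v-v^-|^2\le\nu_N\,\xi$. Let $\mathcal E$ be the overwhelming event that $v$ and $v^-$ are regular at $x$ and $Z$ satisfies Lemma A.8. Then*
$$\mathbb E[\nu_N^2\mathbf 1_{\mathcal E}]\le d^{-3}q^{1-o(1)},\qquad\mathbb E\big[|v-v^-|^2\mathbf 1_{\mathcal E}\big]\le d^{-2}q^{1-o(1)}.$$

*Proof.* By (3), $v=|v|^2x'-\sum_j\nu_jz_j'$ and $\nu_jz_j'\cdot v=0$. Since $x'\cdot(v^--v)=0$,
$$v\cdot(v^--v)=-\sum_j\nu_j\,z_j'\cdot v^-\ge-\nu_N\xi .$$
Also $v^-\cdot(v-v^-)\ge0$, because $v$ is feasible for the program solved by $v^-$. Adding these inequalities gives the first claim.

If $v$ is regular, then
$$|\nu|_1=|v|^2-b\le C\sqrt{L/d},\qquad\Big|\sum_j\nu_jz_j\Big|=\big||v|^2x-w\big|\le CL/\sqrt d .$$
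If $Z$ also satisfies Lemma A.8, it follows that $|\nu|\le CL/d$. Both conditions are symmetric in the points of $Z$. By exchangeability, $\mathbb E[\nu_N^2\mathbf 1_{\mathcal E}]\le CL^2/(nd^2)$, which is the second claim.

Since $z_N$ is independent of $(x,v^-)$, (4) gives $\mathbb E[\xi^2\mathbf 1_{\mathcal E}]\le q^{1-o(1)}/d$. The last claim follows from the Cauchy–Schwarz inequality. ∎

Next we average over rotations of the target. Let $\Gamma(x,\bar x)=\mathbb E_O[F(Ox)F(O\bar x)]$, where $O$ is a uniformly random orthogonal matrix. For independent uniform $x,\bar x$ and any bounded $\Psi$ invariant under simultaneous rotations,
$$\mathbb E[F(x)F(\bar x)\Psi(x,\bar x)]=\mathbb E[\Gamma(x,\bar x)\Psi(x,\bar x)].\tag{7}$$

**Lemma A.5.** *With $\rho=x\cdot\bar x/d$, we have $|\Gamma|\le|\rho|+\rho^2+2/d$, and hence $\mathbb E\Gamma^2\le C/d$. For each $r>1$ and every bounded $h$,*
$$\mathbb E[\Gamma(x,\bar x)h(x)h(\bar x)]\le C_r\|h\|_r^2/d .$$

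*Proof.* By Lemma A.9, $\Gamma=\sum_{k\ge1}\|F_k\|^2Q_k(\rho)$. This differs from $|\beta|^2\rho$ by at most $\rho^2+2/d$, which proves the first statement. It also bounds the expectation in the second statement by
$$\frac{|\mathbb E[h(x)x]|^2}{d}+\frac{\big\|\mathbb E[|h(x)|xx^\top]\big\|_{\mathrm F}^2}{d^2}+\frac{2\|h\|_1^2}{d}.$$
For every unit vector $e$, Hölder's inequality bounds both $|\mathbb E[h\,e\cdot x]|$ and $\mathbb E[|h|(e\cdot x)^2]$ by $C_r\|h\|_r$. We conclude using $\|\cdot\|_{\mathrm F}^2\le d\,\|\cdot\|_{\mathrm{op}}^2$. ∎

Write $\Phi_i=\Phi(x_i,\{x_k\}_{k\ne i})$.

**Lemma A.6.** $\;n^2\,\mathbb E[y_1y_2\langle\Phi_1,\Phi_2\rangle]=\|m_{n-2}\|^2+O(q^{1/5})$.

*Proof.* Let $Z=\{x_3,\dots,x_n\}$ and $\Phi_i^-=\Phi(x_i,Z)$ for $i=1,2$. By conditioning on the inputs, we may replace $y_i$ with $F(x_i)$.

*Step 1: remove each point from the program of the other.* Let $\Delta_i=v_i-v(x_i,Z)$. Work on the event that $x_1,x_2$ are separated and $\mathcal E$ holds for both programs. The function $\Phi_i-\Phi_i^-$ is bounded in absolute value by $|\Delta_i\cdot z'|$ and is supported on two caps. So (4) gives
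$$\big|\langle\Phi_1,\Phi_2\rangle-\langle\Phi_1^-,\Phi_2^-\rangle\big|\le(|\Delta_1|+|\Delta_2|)\,d^{-1/2}q^{2-o(1)}.$$
Apply (7) to this difference of inner products, followed by Cauchy–Schwarz and Lemmas A.4 and A.5. Replacing $\Phi_i$ with $\Phi_i^-$ then changes the quantity in the lemma by at most
$$n^2\cdot d^{-1/2}\cdot d^{-1}q^{1/2}\cdot d^{-1/2}q^{2-o(1)}=q^{1/2-o(1)}.$$

After the replacement, the two factors are independent given $Z$. The quantity becomes $\mathbb E\|B(Z)\|^2$, where
$$B(Z)=n\,\mathbb E_x[F(x)\Phi(x,Z)],\qquad\mathbb EB=m_{n-2}.$$
It remains to bound $\mathbb E\|B-\mathbb EB\|^2$.

*Step 2: bound the fluctuation due to the shared points.* For a symmetric function $g$ of $N$ i.i.d. points, the Efron–Stein inequality gives $\mathrm{Var}\,g(Z)\le N\,\mathbb E(g(Z)-\tilde g(Z^-))^2$ for any function $\tilde g$. Apply this to $B(Z)(z)$ and integrate over $z$. Put
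$$h(x)=\Phi(x,Z)(z)-\Phi(x,Z^-)(z),\qquad r=16/15 .$$
By (7), Lemma A.5 and Jensen's inequality,
$$\mathbb E\|B-\mathbb EB\|^2\le n^3\,\mathbb E[\Gamma\,h(x)h(\bar x)]\le\frac{Cn^3}{d}\,\mathbb E_{Z,z}\|h\|_r^2\le\frac{Cn^3}d\Big(\mathbb E|h(x)h(\bar x)|^r\Big)^{1/r}.\tag{8}$$

Use bars for quantities attached to $\bar x$. Restrict the expectations to the event that $x,\bar x$ are separated and $\mathcal E$ holds for both. By (4) and Lemma A.4,
$$\mathbb E_z|h(x)h(\bar x)|^r\le q^{2-o(1)}(\nu_N\bar\nu_N)^{r/2}(\xi\bar\xi)^{r/2},\qquad\mathbb E[\nu_N\bar\nu_N]\le d^{-3}q^{1-o(1)}.$$
The deleted point $z_N$ is independent of $(x,\bar x,Z^-)$. Using (4) again, this time with $z_N$ as the test point, we get
$$\mathbb E(\xi\bar\xi)^{r/(2-r)}\le d^{-r/(2-r)}q^{2-o(1)}.$$
Hölder's inequality with exponents $2/r$ and $2/(2-r)$ now gives
$$\mathbb E|h(x)h(\bar x)|^r\le q^{2-o(1)}\cdot d^{-3r/2}q^{r/2}\cdot d^{-r/2}q^{2-r}=d^{-2r}q^{4-r/2-o(1)}.$$
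Thus (8) is at most $q^{-3}q^{4/r-1/2-o(1)}=q^{1/4-o(1)}$. ∎

#### A.2.5 Proof of Theorem 3.1 and Corollary 3.1

Let $\tilde f=\sum_iy_i\Phi_i$, so that $\mathbb E\tilde f=m_{n-1}$. By rotation invariance, $\|\Phi_1\|$ is independent of $(x_1,y_1)$. Lemmas A.3 and A.6 give
$$\begin{aligned}
\mathbb E\|\tilde f-\ell\|^2&=n\,\mathbb E\|\Phi_1\|^2+n(n-1)\,\mathbb E[y_1y_2\langle\Phi_1,\Phi_2\rangle]-2\langle m_{n-1},\ell\rangle+\|\ell\|^2\\
&=\frac{1+o(1)}L+\|m_{n-2}-\ell\|^2+O(q^{1/5})\\
&=\frac{1+o(1)}L .
\end{aligned}$$
The last step uses $L\to\infty$ and $L^2=o(d)$. No error term depends on the label distribution.

Let $G$ be the event that each $v_i$ is regular at $x_i$ and all pairs of inputs are separated. It is overwhelming, and $\hat f=\tilde f$ on $G$. Being rotation invariant, $G$ is independent of each single pair $(x_i,y_i)$. Since $\|\tilde f\|^2\le4n\sum_iy_i^2$,
$$\mathbb E\big[\|\tilde f-\ell\|^2\mathbf 1_{G^c}\big]\le Cn^2\Pr(G^c)=n^{-\omega(1)}.$$
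This proves the centered case.

For uncentered labels, the error is the error for the labels $y_i-\mathbb Ey$ plus $(\bar y-\mathbb Ey)(1-\sum_i\varphi_i)$. On $G$, (4) gives $\|1-\sum_i\varphi_i\|^2\le d\,q^{-o(1)}$. So the extra term has mean square at most $\mathrm{Var}(y)\,q^{1-o(1)}$, which is negligible. ∎

For the corollary, Markov's inequality gives $\|\hat f-\ell\|\to0$ in probability. Item 1 follows at once, and item 3 follows because $\beta=0$ there. In item 2, $\ell(z)=(1-2\eta)\,\mathbb E|x[1]|\cdot z[1]$, and the coefficient is bounded away from zero. For every $a>0$,
$$\sigma(\mathrm{sign}\,\hat f\ne\mathrm{sign}\,\ell)\le\sigma(|\ell|\le a)+\|\hat f-\ell\|^2/a^2 .$$
The density of $z[1]$ is bounded uniformly in $d$, so letting $a\to0$ slowly finishes the proof. ∎

### A.3 Formal results for Scenario B

*Proof of Theorem 4.1.* Put $\Lambda=10\sqrt{\log n}$ and $\chi=\Lambda^4\sqrt d$. Define $\tau$ by $M_0(\tau)=\chi/n$. Then $\tau\to\infty$ and $\tau\le\Lambda\le10d^{1/20}$. Let
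$$I_i=\{k\ne i:x_i\cdot x_k>\tau\sqrt d\}.$$
Let $G^0$ be the event that the following hold for every $i$:

- $|x_i\cdot x_k|\le\Lambda\sqrt d$ for all $k\ne i$;
- the mean of $\{x_k\}_{k\ne i}$ has norm at most $C$;
- $|I_i|\ge\chi/2$, and the mean of $\{x_k\}_{k\in I_i}$ has a component orthogonal to $x_i$ of norm at most $C\sqrt{d/\chi}$.

This event is rotation invariant. Lemma A.7, the Chernoff bound and a union bound give $\Pr(G^0)\ge1-1/n$. For the two means we use that an average of $m$ independent centered $O(1)$-subgaussian vectors has norm at most $C\sqrt{d/m}$ with probability at least $1-e^{-d}$. For the last item, apply this after conditioning on $x_i$ and on the components along $x_i$.

Work on $G^0$ and fix $i$. Let $P$ be the point of $\mathrm{conv}\{x_k\}_{k\ne i}$ nearest to $x_i$. After eliminating $b$, the constraints read $w\cdot(x_i-x_k)\ge1$. Their least-norm solution is $w=(x_i-P)/|x_i-P|^2$.

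We have $|x_i-P|\le\sqrt d+C$ and $x_i\cdot P\le\Lambda\sqrt d$. Expanding the square gives $|P|^2\le C\Lambda\sqrt d$. Hence
$$s\le2/\sqrt d,\qquad|u-x_i/\sqrt d|\le\delta:=C\Lambda^{1/2}d^{-1/4}.$$
Averaging the constraints $T\ge u\cdot x_k$ over $k\in I_i$, we obtain for large $d$
$$T\ge(1-\delta^2/2)\tau-C\delta\sqrt{d/\chi}\ge\tau-1/\Lambda .$$

By Lemma A.7, $e^{-(\tau-1/\Lambda)^2/2}\le C\Lambda\chi/n=\tilde O(\sqrt d/n)$. The directions of two different neurons have inner product at most $C\delta$, and $\tau^2\delta\to0$. So each cap has measure $\tilde O(\sqrt d/n)$, and any two caps intersect in measure $\tilde O(d/n^2)$.

Also $\varphi_i^0\le2$ everywhere, and $\varphi^0_i\le2\Lambda/\sqrt d$ outside a set of measure $n^{-50}$. Therefore
$$\|\varphi_i^0\|^2=\tilde O\big(1/(n\sqrt d)\big),\qquad\langle\varphi_i^0,\varphi_k^0\rangle=\tilde O(n^{-2})\quad(i\ne k).$$
On $G^0$, Lemma A.5 gives $|\Gamma(x_1,x_2)|\le3\Lambda/\sqrt d$. By rotation invariance and (7),
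$$\mathbb E[\|\hat f^0\|^2\mathbf 1_{G^0}]=n\,\mathbb E[\|\varphi_1^0\|^2\mathbf 1_{G^0}]+n(n-1)\,\mathbb E[\Gamma(x_1,x_2)\langle\varphi_1^0,\varphi_2^0\rangle\mathbf 1_{G^0}]=\tilde O(d^{-1/2}).\qquad∎$$

### A.4 Technical lemmas

**Lemma A.7** (Caps). *Let $u,\bar u$ be unit vectors and $z\sim\sigma$. The variable $t=u\cdot z$ is $1$-subgaussian, so $M_0(T)\le e^{-T^2/2}$ for $T\ge0$. If $u\cdot\bar u\le\gamma$ and $\gamma,T\ge0$, then*
$$\Pr(u\cdot z>T,\ \bar u\cdot z>T)\le e^{-T^2/(1+\gamma)}.$$
*If $T\to\infty$ with $T\le d^{1/4}$, then $M_0(T)=\Theta(e^{-T^2/2}/T)$ and*
$$M_k(T)=k!\,T^{-k}M_0(T)\,(1+O(T^{-2})),\qquad k=1,2,3 .$$

*Proof.* The variable $t$ is symmetric, and its even moments are at most those of a standard Gaussian. This gives the subgaussian bound. For two caps, apply it to the event $(u+\bar u)\cdot z>2T$.

The density $g(t)\propto(1-t^2/d)^{(d-3)/2}$ satisfies $g(T)=\Theta(e^{-T^2/2})$ in the stated range, and $-(\log g)'(t)=(d-3)t/(d-t^2)$. Hence $g(T+a)/g(T)$ is at most $e^{-(1-3/d)Ta}$ for $a\ge0$. For $0\le a\le T$ it is at least $e^{-(1+C/T^2)(Ta+a^2/2)}$. Integrating against $a^k$ gives $M_k(T)=k!\,T^{-k-1}g(T)(1+O(T^{-2}))$ for $0\le k\le3$. ∎

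**Lemma A.8** (Random points). *Under Condition 1, let $z_1,\dots,z_N$ be independent and uniform on $S$, with $n/2\le N\le n$. With overwhelming probability, every open halfspace containing no $z_j$ has measure at most $CqL$, and*
$$\sqrt d\,|\alpha|\le C\Big(\Big|\sum_j\alpha_jz_j\Big|+\sqrt L\,|\alpha|_1\Big)\qquad\text{for all }\alpha\in\mathbb R^N .$$

*Proof.* Halfspaces have VC dimension $d+1$. By Blumer et al. (1989), the probability that some halfspace of measure greater than $\eta\ge8/N$ misses the sample is at most $2(2eN/(d+1))^{d+1}2^{-\eta N/2}$. Take $\eta=CqL$.

By Baraniuk et al. (2008), if $k\log(eN/k)\le cd$, then with probability at least $1-2e^{-cd}$ a standard Gaussian $d\times N$ matrix multiplies the norm of every $k$-sparse vector by a factor in $[\sqrt d/2,\,2\sqrt d]$. We may take $k=\Theta(d/L)$. Normalizing the columns to length $\sqrt d$ rescales them by factors in $[1/2,2]$, with overwhelming probability. So the matrix with columns $z_j$ has the same property, with other constants.

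Sort the coordinates of $\alpha$ by decreasing magnitude and split them into blocks $\alpha^0,\alpha^1,\dots$ of size $k$. Then $\sum_{l\ge1}|\alpha^l|\le|\alpha|_1/\sqrt k$, and
$$c\sqrt d\,|\alpha^0|\le\Big|\sum_j\alpha_jz_j\Big|+C\sqrt d\sum_{l\ge1}|\alpha^l| .$$
Combining these two bounds proves the claim. ∎

**Lemma A.9** (Spherical harmonics; see Atkinson and Han, 2012). *Let $Q_k$ be the Gegenbauer polynomial for $S$, normalized by $Q_k(1)=1$, so that $Q_1(\rho)=\rho$.*

1. *A bounded kernel $\psi(\rho)$, with $\rho=x\cdot z/d$, acts on harmonics of degree $k$ as multiplication by $\mathbb E[\psi(\rho)Q_k(\rho)]$.*
2. *For $F=\sum_kF_k\in L^2(\sigma)$, we have $\mathbb E_O[F(Ox)F(O\bar x)]=\sum_k\|F_k\|^2Q_k(x\cdot\bar x/d)$.*
3. *For $k\ge2$ and $|\rho|\le1$, we have $|Q_k(\rho)|\le\rho^2+2/d$.*

*Proof.* Item 1 is the Funk–Hecke formula. Item 2 follows from Schur orthogonality and the addition formula. For item 3, Laplace's representation gives
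$$Q_k(\rho)=\mathbb E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta\big)^k,$$
where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $1$. Hence $|Q_k(\rho)|\le\rho^2+\mathbb E\zeta^2\le\rho^2+2/d$ for $k\ge2$. ∎
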